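\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{center}
\Large\bf A Berry--Esseen Bound of Order $1/T$ and an Edgeworth Expansion\\
for the Run Length of the Variance Ratio Residual Chart
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

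\noindent{\bf Abstract:} The variance ratio chart monitors the residuals of a polynomial regression up to a horizon $T$ and signals when the errors cease to look like a random walk. Its control limit is taken from a Brownian limit, and for boundary crossing problems such limits typically have an error of order $T^{-1/2}$. We prove that for this chart the whole in-control run length distribution is approximated with error $O(1/T)$, and that this order cannot be improved. We assume a Lipschitz kernel, a training period proportional to $T$, and increments forming a short memory linear process whose i.i.d.\ innovations have $13$ moments. The innovations may be skewed or lattice valued. If they take at least seven values, we also show that the error law affects the term of order $1/T$ linearly and through three numbers only: the squared skewness, the kurtosis, and one functional of the autocovariances. The main tool is an adaptive revelation of the sample, which locates the near crossings of the control limit while collecting little information on the innovation law.

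\section{INTRODUCTION}

\noindent To decide between a random walk and a stationary process, Breitung (2002) proposed a variance ratio related to the KPSS statistic of Kwiatkowski et al.\ (1992). Steland (2007) turned it into a control chart. Steland (2008) treated polynomial trends by recomputing all least squares residuals at each time point. He proved that the run length $R_T$, divided by the horizon $T$, converges to a first passage time $\cR$ which is free of nuisance parameters. All design quantities, such as the false alarm probability and the conditional average run length, are read off from $\cR$. His simulations suggest that this calibration is remarkably insensitive to serial correlation, except for one setting with a large moving average root. The limit theorem has no rate, and so it explains neither the insensitivity nor the exception.

Experience with other sequential procedures suggests an error of order $T^{-1/2}$. This is the rate for the probability that a random walk crosses a smooth boundary (Nagaev, 1970). It is attained even for normal observations, because of the overshoot, and the corrected diffusion approximations of Siegmund (1985) and Keener (2013) were developed to remove it. Skewness and lattice effects are two further sources of terms of that order. Coupling the walk with a Brownian motion uniformly in time cannot do better than $T^{-1/2}\log T$ for non-normal steps (Koml\'os et al., 1975).

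We show that none of these terms is present for the variance ratio chart. Suppose that the increments form a short memory linear process whose i.i.d.\ innovations have $13$ moments, that the kernel is Lipschitz, and that monitoring starts at time $\fl{\kappa T}$. Then
\[
\sup_{\kappa\le s\le1}\bigl|P(R_T\le Ts)-P(\cR\le s)\bigr|=O(1/T).
\]
This is the resolution of the time grid, so no better order is possible. In particular, the limit gives the conditional average run length to within a bounded number of observations. For innovations with at least seven values we also determine how the error law enters the term of order $1/T$. The result agrees with the pattern seen in the simulations.

Rates of order $1/T$ are known for a \emph{single} quadratic statistic. Bentkus and G\"otze (1996, 1999) obtained them for quadratic forms and degenerate $U$-statistics of independent variables, without Cram\'er's condition. For self-normalized tests in Gaussian time series we refer to Jansson (2004) and Sun et al.\ (2008), and for second-order theory of Dickey--Fuller tests to Park (2003). A monitoring procedure involves the minimum of about $T$ strongly dependent quadratic forms, to which these methods do not apply. The functional expansions of Barbour (1990) and Coutin and Decreusefond (2014) require smooth test functions. Denisov et al.\ (2024) expand first passage probabilities of the walk itself, and Denisov and Wachtel (2015) give first-order tail asymptotics for the integrated walk. We are not aware of an earlier bound of order $1/T$ for the run length of a unit root monitoring procedure, even for normal errors.

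Several ingredients of our proof are borrowed. We use Lindeberg's method with a smoothed minimum as in Chatterjee (2006) and Chernozhukov et al.\ (2013), the decomposition of linear processes of Phillips and Solo (1992), and Malliavin's integration by parts, as in the total variation expansions of Bally and Caramellino (2016). That slowly varying weights can replace Cram\'er's condition is familiar from rank statistics (Albers et al., 1976). Refining a computation only where a decision is in doubt is the idea of adaptive multilevel simulation (Haji-Ali et al., 2022). The new step is to use such a refinement to control \emph{likelihood ratios}, and thereby to compare two laws on a first passage event.

Section 2 introduces the model and the chart. Section 3 contains the Berry--Esseen bound, and Section 4 the expansion. The proofs are collected in two appendices.

\section{MODEL, ASSUMPTIONS, AND THE METHOD}

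\subsection{Model and Assumptions}

\noindent Fix $p\ge0$. The in-control model is
\[
Y_t=\beta_0+\beta_1t+\dots+\beta_pt^p+\epsilon_t,\qquad \epsilon_t=\epsilon_{t-1}+u_t,\qquad t\ge1,
\]
with unknown coefficients and arbitrary $\epsilon_0$. We impose the following condition on the increments.
\begin{itemize}
\item[(E)] $u_t=\sum_{j\ge0}\psi_j\xi_{t-j}$, where $\sum_jj|\psi_j|<\infty$ and $\eta=\sum_j\psi_j\ne0$. The $\xi_t$ are i.i.d.\ with $E\xi_t=0$, $E\xi_t^2=1$ and $E|\xi_t|^{13}<\infty$.
\end{itemize}
This covers stationary causal ARMA increments without a moving average root at one. No symmetry or smoothness is required, so the simple random walk is included.

\subsection{Monitoring Procedure}

\noindent Let $\hat\epsilon_1(t),\dots,\hat\epsilon_t(t)$ be the least squares residuals computed from $Y_1,\dots,Y_t$. With $0/0=0$, the control statistic and the run length are
\[
U_t=\frac{t^{-4}\sum_{i=1}^t\bigl(\sum_{j=1}^i\hat\epsilon_j(t)\bigr)^2K((i-t)/h)}{t^{-2}\sum_{j=1}^t\hat\epsilon_j(t)^2},
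\qquad R_T=\inf\{k\le t\le T:U_t\le c\}.
\]
Here $k=\fl{\kappa T}$ with $\kappa\in(0,1)$, the control limit $c>0$ is fixed, and $\inf\emptyset=\infty$. The kernel and the bandwidth satisfy
\begin{itemize}
\item[(K)] $K$ is Lipschitz continuous, and $h=T/\zeta+O(1)$ for some $\zeta>0$.
\end{itemize}
We call $(p,K,\zeta,\kappa,c)$ the \emph{design}.

\subsection{The Limiting Chart}

\noindent Let $B$ be a standard Brownian motion, and let $\mathcal E(\cdot,s)$ be its residual after projection in $L^2[0,s]$ onto the polynomials of degree at most $p$. Put
\[
\mathcal N_s=s^{-2}\int_0^s\Bigl(\int_0^r\mathcal E(v,s)\,dv\Bigr)^2K(\zeta(r-s))\,dr,\qquad
\mathcal D_s=\int_0^s\mathcal E(r,s)^2\,dr .
\]
The limit of $R_T/T$ found by Steland (2008) is $\cR=\inf\{s\in[\kappa,1]:\mathcal N_s/\mathcal D_s\le c\}$. We write $G(s)=P(\cR\le s)$.

\section{RATE OF CONVERGENCE FOR INTEGRATED PROCESSES}

\subsection{Innovations with a Gaussian Component}

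\noindent Call a law with mean zero and variance one \emph{regular of type $(\sigma,A)$} if it is the law of $\sigma g+w$. Here $\sigma>0$, $g$ is standard normal, and $w$ is independent of $g$, takes values in $[-A,A]$, and has a density that is bounded away from zero and infinity on that interval.

\begin{lemma}\label{match}
Suppose a law with mean zero and variance one has twelve moments and at least seven support points. Then for every small $\sigma$ and all large $A$ there is a regular law of type $(\sigma,A)$ with the same first twelve moments.
\end{lemma}

The following comparison is the core of the paper. The two laws may differ already in their third moments.

\begin{theorem}\label{core}
Assume {\rm(K)}. Let $P$ and $P'$ refer to i.i.d.\ increments $u_t=\xi_t$ having two regular laws of the same type. Then
\[
\sup_{\kappa\le s\le1}|P(R_T\le Ts)-P'(R_T\le Ts)|=O(1/T).
\]
\end{theorem}

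The idea is as follows. Divide the sample into blocks and reveal only four summary statistics of each block. A block of length $n$ then carries information of order $1/n$ on the skewness. The signal is unaffected by a change of sign of all errors. Hence a partition with block lengths $n_I$ reveals a discrepancy of order $\sum_I1/n_I$, and not its square root. To determine the minimum of the chart with accuracy $\delta$, equal blocks would need length $T\delta^{2/3}$, which gives $\sum_I1/n_I\approx\delta^{-4/3}/T$. If short blocks are used only where the chart is near its limit, this drops to about $\delta^{-0.98}/T$. Accuracy $\delta$ is needed only with probability of order $\delta$, and so the contributions of the dyadic values of $\delta$ sum to $O(1/T)$.

\subsection{Berry--Esseen Bound for the Run Length}

\noindent We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(E)} and {\rm(K)}. There is a constant $C$ such that, for all large $T$,
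\[
\sup_{\kappa\le s\le1}\bigl|P(R_T\le Ts)-G(s)\bigr|\le C/T .
\]
If $G(\kappa)<1$, then $G(1)>G(\kappa)$, and the supremum is at least $\{G(1)-G(\kappa)\}/(2T+2)$.
\end{theorem}

The condition $G(\kappa)<1$ only excludes charts which in the limit signal immediately. The upper bound covers both design criteria of Steland (2008).

\begin{corollary}\label{design}
Assume {\rm(E)} and {\rm(K)}, and let $c$ be such that $G(1)=\alpha\in(0,1)$. Then
\[
P(R_T\le T)=\alpha+O(1/T),\qquad E(R_T\mid R_T<\infty)=T\,E(\cR\mid\cR<\infty)+O(1).
\]
\end{corollary}

\section{SECOND-ORDER RESULTS}

\noindent Let $P^*$ refer to i.i.d.\ standard normal increments. Probabilities under $P^*$ involve no unknown parameters and can be simulated for the horizon at hand. Define
\[
\gamma_3=E\xi_1^3,\qquad\gamma_4=E\xi_1^4-3,\qquad\omega=-\eta^{-2}\sum_{j\ge1}j\operatorname{Cov}(u_0,u_j).
\]

\begin{theorem}\label{edge}
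Assume {\rm(E)} and {\rm(K)}, and that the support of $\xi_1$ has at least seven points. Fix $s\in[\kappa,1]$. There are numbers $a_1,a_2,a_3$, depending only on $s$ and the design, such that
\[
P(R_T\le Ts)=P^*(R_T\le Ts)+\frac{a_1\gamma_3^2+a_2\gamma_4+a_3\omega}{T}+o(1/T).
\]
Moreover,
\begin{equation}\label{a3}
a_3=\frac{d}{d\varepsilon}\,P\Bigl(\min_{\kappa\le r\le s}\{\mathcal N_r-c(\mathcal D_r+\varepsilon r)\}\le0\Bigr)\Big|_{\varepsilon=0},
\end{equation}
and $a_3>0$ if $G(s)<1$.
\end{theorem}

Thus two error processes that satisfy these assumptions and share $(\gamma_3^2,\gamma_4,\omega)$ have the same false alarm probability up to $o(1/T)$. All of the serial correlation is summarized by $\omega$. For normal innovations and $G(1)<1$, false alarms are eventually more frequent than under $P^*$ if $\omega>0$, and less frequent if $\omega<0$.

\begin{example}
For $u_t=\rho u_{t-1}+\xi_t-\vartheta\xi_{t-1}$ one finds
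\[
\omega=\frac{(\vartheta-\rho)(1-\rho\vartheta)}{(1-\rho^2)(1-\vartheta)^2}.
\]
Steland (2008) simulated normal innovations with $\rho=0.3$ and $\vartheta=-0.8,\,0,\,0.8$. The corresponding values of $\omega$ are $-0.46$, $-0.33$ and $10.44$. The expansion predicts nearly equal false alarm rates in the first two cases and a larger one in the third. His Table 1, without a change of slope, reports $0.06$, $0.06$, $0.07$ for $h=25$ and $0.03$, $0.03$, $0.06$ for $h=50$.
\end{example}

\begin{remark}
We do not claim that $13$ moments are necessary, and we have no closed form for $a_1$ and $a_2$. Conditionally heteroskedastic innovations, infinite horizons and out-of-control models are not covered.
\end{remark}

\appendix
\refstepcounter{section}
\section*{APPENDIX A: PROOFS OF RESULTS FROM SECTION 3}

\noindent Throughout, $T$ is large and constants do not depend on $T$ or $s$. By invariance we take $\eta=1$ and a vanishing trend. Put $n=\fl{Ts}$ and $S_t=\xi_1+\dots+\xi_t$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

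\subsection{The chart as a family of quadratic forms}

\noindent For $x\in\R^T$ let $Jx(t)=T^{-1}\sum_{i\le t}x_i$ and $\cK_t[x]=T^{-1}\sum_{i\le t}K((i-t)/h)x_i$. Put $\mathbf v_i=(1,i/T,\dots,(i/T)^p)'$, $\mathbf H_t=J(\mathbf v\mathbf v')(t)$ and $\mathbf m_t=J(\mathbf vx)(t)$. For $t\ge\kappa T/2$ the matrices $\mathbf H_t^{-1}$ are uniformly bounded. Define
\[
Q_t(x)=(T/t)^2\,\cK_t\bigl[(Jx-(J\mathbf v)'\mathbf H_t^{-1}\mathbf m_t)^2\bigr]-c\bigl\{J(x^2)(t)-\mathbf m_t'\mathbf H_t^{-1}\mathbf m_t\bigr\}
\]
and $F(x)=\min_{k\le t\le n}Q_t(x)$. Then $\{R_T\le Ts\}=\{F(T^{-1/2}\epsilon)\le0\}$. Each $Q_t$ is even, and it is unchanged when a constant is added to $x$. With $y=Jx$, summation by parts gives $\mathbf m_t=\mathbf v_ty_t-\sum_{i<t}(\mathbf v_{i+1}-\mathbf v_i)y_i$. Substituting this, we obtain
\begin{equation}\label{QL}
Q_t(x)=-c\,J(x^2)(t)+L_t(Jx)
\end{equation}
with a quadratic form $L_t$. The associated bilinear forms are written with two arguments. Replacing sums by integrals defines $\cQ_r(x)=-c\int_0^rx^2+\cL_r(\int_0^\cdot x)$ for bounded functions $x$, and $\cQ_r(B)=\mathcal N_r-c\mathcal D_r$. We identify vectors with the step functions $r\mapsto x_{\lceil Tr\rceil}$.

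\begin{lemma}\label{struct}
Let $\kappa T/2\le a,b,t\le T$ and $\kappa/2\le r,r'\le1$.
\begin{itemize}
\item[(i)] $|L_t(y,y')|\le C\|y\|\|y'\|$, and likewise for $\cL_r$. Further, $|Q_t(x,x')|\le C\|x\|\,J|x'|(T)$ and $|L_t(Jx,y)|\le C\|x\|(|y_t|+\|Jy\|)$.
\item[(ii)] If $b-a=\theta T>0$, then on $[a,b]$ the sequence $Q_t(x)$ differs from its chord by at most $C\theta\|x\|(\osc_{[a,b]}x+\theta\|x\|)$.
\item[(iii)] $|\cQ_r(x)-\cQ_{r'}(x)|\le C\|x\|^2|r-r'|$, and $|Q_t(x)-\cQ_r(x)|\le C\|x\|^2(1+|t-Tr|)/T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Up to bounded coefficients, $L_t(y,y')$ is the sum of $\cK_t[yy']$ and finitely many products of two linear forms. Each of these is either the value at $t$ or an average $T^{-1}\sum_{i\le t}\alpha_iy_i$, with weights bounded in supremum and total variation. This gives the first two bounds. The third follows by Abel summation, because $i\mapsto K((i-t)/h)Jx(i)$ has supremum and variation at most $C\|x\|$.

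(ii) Let $\nabla f(t)=T\{f(t)-f(t-1)\}$. As $K$ is Lipschitz, $|\nabla\cK_t[f]|\le C\|f\|$. If $f(0)=0$, a shift of the summation index gives $\nabla\cK_t[f]=\cK_t[\nabla f]$, and so $|\nabla^2\cK_t[f]|\le C\|\nabla f\|$. Now $Q_t(x)$ is a sum of products of $J(x^2)(t)$, entries of $\mathbf m_t$, deterministic factors with bounded $\nabla$ and $\nabla^2$, and terms $\cK_t[f]$ where $f$ is a product of two entries of $(Jx,J\mathbf v)$. By the product rule, $\nabla Q_t(x)$ oscillates on $(a,b]$ by at most $C\|x\|(\osc_{[a,b]}x+\theta\|x\|)$. This implies (ii).

(iii) All the factors just listed are Lipschitz in $t/T$. By (K), they differ from their integral versions by errors of Riemann sums, which are $O(1/T)$ times the appropriate power of $\|x\|$.
\end{proof}

\subsection{Small perturbations}

\begin{lemma}\label{stab}
Let $z$ be standard normal in $\R^2$. Let $(q_r)$ and $(\tilde q_r)$ be bounded families of polynomials of degree at most two, and let the quadratic part of every $q_r$ be at most $-\lambda_0|z|^2$, where $\lambda_0>0$. Put $f=\inf_rq_r$ and $\tilde f=\inf_r\tilde q_r$. Then, with an absolute constant $C$,
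\[
P(|f(z)|\le\delta)\le\frac{C\delta}{\lambda_0},\qquad
P\bigl(\{f(z)\le0\}\triangle\{\tilde f(z)\le0\}\bigr)\le\frac C{\lambda_0}E\sup_r|q_r(z)-\tilde q_r(z)| .
\]
\end{lemma}

\begin{proof}
The function $f+\lambda_0|\cdot|^2$ is concave. So along each ray from the maximizer of $f$, the function $f$ decreases at rate at least $\lambda_0$ in the squared distance. Hence $\{|f|\le\delta\}$ has area at most $2\pi\delta/\lambda_0$, which gives the first bound. All norms on the quadratic polynomials are equivalent. Therefore $|f-\tilde f|\le\delta(1+|z|^2)$ everywhere, with $\delta=CE\sup_r|q_r(z)-\tilde q_r(z)|$. Apply the area bound on each annulus $l\le|z|<l+1$ and sum against the normal density.
\end{proof}

For $0\le a<b\le T$ and an integer $M$ let
\[
e_l(i)=\Bigl(\frac2{b-a}\Bigr)^{1/2}\cos\frac{2\pi lM(i-a)}{b-a}\,\one\{a<i\le b\},\qquad l=1,2,3.
\]
If $b-a>6M$, these vectors are orthonormal and each sums to zero. Put $H_z(t)=T^{-1/2}\sum_{i\le t}\sum_lz_le_l(i)$.

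\begin{lemma}\label{conc}
There are $M$, $n_1$ and $\lambda_0>0$ such that $Q_t(H_z)\le-\lambda_0\theta^2|z|^2$ whenever $b-a=\theta T\ge n_1$ and $t\ge\max(b,\kappa T/2)$. The same holds for $\cQ_r$ and the continuous analogue of $H_z$.
\end{lemma}

\begin{proof}
$H_z$ vanishes outside $(a,b)$. Inside it equals $\sqrt{2\theta}\sum_lz_l\{\sin(2\pi lMv)/(2\pi lM)+o(1)\}$ as $b-a\to\infty$, where $v$ is the relative position in $(a,b)$. So for large $n_1=n_1(M)$ we have $J(H_z^2)(t)\ge\theta^2|z|^2/(7\pi M)^2$ and $\|JH_z\|\le C\theta^{3/2}M^{-2}|z|$. Use (\ref{QL}) and Lemma \ref{struct}(i), and take $M$ large.
\end{proof}

We apply these lemmas as follows. Let $W_t=T^{-1/2}S_t$, where $\xi_i=\sigma g_i+w_i$ is regular or normal. The variables $z_l=\sum_ie_l(i)g_i$, $l=1,2$, are standard normal. They are independent of the $w_i$ and of the component of $g$ orthogonal to $e_1,e_2$. Given the latter, $Q_t(W)$ is a polynomial in $z$ with quadratic part $\sigma^2Q_t(H_z)$. Thus Lemma \ref{stab} applies conditionally. Unless stated otherwise we take $a=0$ and $b=\fl{\kappa T/2}$. In particular,
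\begin{equation}\label{anti}
P(|F(W)|\le\delta)\le C\delta,\qquad
P\bigl(|Q_b(W)|\le\delta\mid\xi_1,\dots,\xi_a\bigr)\le\frac{C\delta\,T^2}{(b-a)^2},
\end{equation}
the second bound holding whenever $b\ge\kappa T/2$ and $b-a\ge n_1$.

\subsection{Proof of Lemma \ref{match}}

\noindent The vectors of the first twelve moments of probability laws form a convex set $\mathcal M\subset\R^{12}$. At a boundary point, a supporting hyperplane yields a nonzero, nonnegative polynomial of degree at most twelve with mean zero. It has at most six real zeros. Hence the given moment vector is interior. The moments that $w$ must have depend continuously on $\sigma$, so for small $\sigma$ they also form an interior point. The moment vectors of bounded, compactly supported densities are dense in $\mathcal M$. Thus this point is interior to a simplex whose vertices belong to such densities. Let $[-A,A]$ contain their supports. A mixture of them, with a small positive weight given to the uniform density on $[-A,A]$, has the required moments.\qed

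\subsection{Proof of Theorem \ref{core}}

\noindent\emph{Step 1: Interpolation.} Let $\nu$ be the density of $w$ and $\check\nu(x)=\nu(-x)$. We can pass from one regular law to another through their symmetrizations. So it suffices to consider two kinds of paths $\nu_\lambda=\nu_0+\lambda\dot\nu$ of regular laws:
\begin{itemize}
\item[(a)] $\nu_0=(\nu+\check\nu)/2$, $\dot\nu=(\nu-\check\nu)/2$ and $|\lambda|\le1$. Here we put $m=3$.
\item[(b)] $\nu_0$ and $\nu_1$ share their first three moments, and $0\le\lambda\le1$. Here we put $m=4$.
\end{itemize}
Let $\ell_i=(\dot\nu/\nu_\lambda)(w_i)$. In case (a) put $\Lambda=\sum_{i\ne i'}\ell_i\ell_{i'}$ and $\mu(d\lambda)=(1-\lambda)d\lambda$. In case (b) put $\Lambda=\sum_i\ell_i$ and $\mu(d\lambda)=d\lambda$. If an event $\cA'$ is invariant under $\xi\mapsto-\xi$, then in case (a) $P_\lambda(\cA')$ is even in $\lambda$. Taylor's formula gives in both cases
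\begin{equation}\label{interp}
P_1(\cA')-P_0(\cA')=\int_0^1E_\lambda[\one_{\cA'}\Lambda]\,\mu(d\lambda).
\end{equation}
All bounds below are uniform in $\lambda$, which we omit. Since $\dot\nu$ annihilates polynomials of degree less than $m$, Taylor's formula at $-A$ shows that, for smooth $\varphi$,
\begin{equation}\label{tau}
E[\ell_i\varphi(w_i)]=E[\tau(w_i)\varphi^{(m)}(w_i)],\qquad
\tau(x)=\frac1{\nu_\lambda(x)}\int_x^A\frac{(y-x)^{m-1}}{(m-1)!}\dot\nu(y)\,dy .
\end{equation}
The function $\tau$ is bounded.

\medskip\noindent\emph{Step 2: The information in one block.} For a block $I=(a,b]$ of length $n_I=b-a$ define its \emph{summary} by
\[
Z_I=\Bigl(n_I^{-1/2}\sum_{i\in I}\Bigl(\frac{i-a}{n_I}\Bigr)^l\xi_i,\ l=0,1,2;\quad n_I^{-2}\sum_{t\in I}(S_t-S_a)^2\Bigr)\in\R^4 .
\]
The summaries of two adjacent blocks determine the summary of their union. Put
\[
\ell_I=E\Bigl[\sum_{i\in I}\ell_i\Bigm|Z_I\Bigr],\qquad
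\ell_I'=E\Bigl[\sum_{i,i'\in I,\ i\ne i'}\ell_i\ell_{i'}\Bigm|Z_I\Bigr].
\]
We claim that for each $r\ge2$ and all large $n_I$,
\begin{equation}\label{score}
\|\ell_I\|_r\le C_rn_I^{1-m/2},\qquad\|\ell_I'\|_r\le C_rn_I^{2-m}.
\end{equation}

We use Gaussian integration by parts (Nualart, 2006, Proposition 2.1.4 and its proof). Let $Z$ and $V$ be polynomials in a standard normal vector, with values in $\R^4$ and $\R$, and let $\Sigma$ be the Gram matrix of the gradients of the components of $Z$. Then $E[\partial^\alpha\varphi(Z)V]=E[\varphi(Z)V_\alpha]$ for $\varphi\in C_c^\infty$ and a random variable $V_\alpha$. The norm $\|V_\alpha\|_r$ is at most a Gaussian Sobolev norm of $V$, times a polynomial in a Sobolev norm of $Z$ and a moment of $1/\det\Sigma$. The orders and constants depend only on $\alpha$ and $r$, and not on the dimension. If only sufficiently many negative moments of $\det\Sigma$ exist, add a small independent normal vector to $Z$ and pass to the limit.

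We apply this to $g$, conditionally on $w$, and then integrate over $w$ by H\"older's inequality. The Sobolev norms of $Z_I$ have bounded moments. The gradient of its last component with respect to $\xi$ is $\mathbf A\xi$. Here $\mathbf A$ is $2n_I^{-2}$ times the Gram matrix of the summation operator, and its $l$th eigenvalue is
\[
\Bigl\{2n_I^2\sin^2\frac{(2l-1)\pi}{4n_I+2}\Bigr\}^{-1}\ge C^{-1}l^{-2}.
\]
The first three gradients are deterministic, with Gram determinant bounded below. So $\det\Sigma\ge C^{-1}|\Pi\mathbf A\xi|^2$, where $\Pi$ projects onto their orthogonal complement. By interlacing, the $l$th singular value of $\Pi\mathbf A$ is at least $C^{-1}(l+3)^{-2}$ for $l\le n_I-3$. Hence $P(|\Pi\mathbf A\xi|\le\delta\mid w)\le C_l\delta^l$, and any given negative moment of $\det\Sigma$ is bounded for large $n_I$.

Let $\partial_i=\partial/\partial\xi_i$. By (\ref{tau}), $E[\varphi(Z_I)\ell_I]=\sum_iE[\tau(w_i)\partial_i^m\varphi(Z_I)]$. The derivatives $\partial_iZ_I$ are affine in $\xi$, with Sobolev norms of order $n_I^{-1/2}$. The derivatives $\partial_i\partial_{i'}Z_I$ are constants of order $n_I^{-1}$. Thus $\partial_i^m\varphi(Z_I)$ is a finite sum of terms $(\partial^\alpha\varphi)(Z_I)V$ in which $V$ has Sobolev norms of order $n_I^{-m/2}$. Therefore
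\[
|E[\varphi(Z_I)\ell_I]|\le C_rn_I^{1-m/2}\|\varphi(Z_I)\|_{r/(r-1)} ,
\]
and duality gives the first bound in (\ref{score}). The second follows in the same way from $\partial_i^m\partial_{i'}^m\varphi(Z_I)$.

\medskip\noindent\emph{Step 3: Approximating the chart from summaries.} Let $j_0$ be a large constant and let $j_T$ be the least integer with $2^{-16j_T}\le1/T$. Fix a level $j\in[j_0,j_T]$ and put $\rho=2^{-j}$. The \emph{coarse} blocks are $(\fl{(l-1)T\rho^8},\fl{lT\rho^8}]$, and the \emph{fine} blocks are defined in the same way with $\rho^{11}$. All have length at least $C^{-1}T^{5/16}$, so (\ref{score}) applies to them. Call the $l$th coarse block \emph{relevant} if its dyadic interval $[(l-1)\rho^8,l\rho^8]$ meets $[\kappa,s]$.

Let $\Gamma$ be the maximum of $n_I^{-1/2}\max_{t\in I}|S_t-S_a|$ over $I=(0,T]$ and all coarse and fine blocks $I=(a,b]$. Put $\Omega_j=\{\Gamma^2\le\rho^{-0.08}\}$. Regular laws have all moments, so the maximal inequality and a union bound give $P(\Omega_j^c)\le C_r\rho^r$ for every $r$.

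Let $\pi$ be a partition of $(0,T]$ into coarse and fine blocks. On each block, project $\xi$ onto the quadratic polynomials, and let $\hat W$ be the normalized walk with these increments. By Abel summation each projection has Euclidean norm at most $C\Gamma$. Hence $\Delta=W-\hat W$ satisfies $\|\Delta\|\le C\Gamma\rho^4$. The sequences $\Delta$, $J\Delta$ and $JJ\Delta$ vanish at the partition points, so $\|JJ\Delta\|\le C\Gamma\rho^{20}$. At partition points $t\ge\kappa T/2$ define
\[
\hat Q^\pi_t=-c\,J(W^2)(t)+L_t(J\hat W),
\]
and interpolate linearly between them. This is a function of $(Z_I)_{I\in\pi}$, and it is even in $\xi$. At a partition point, $Q_t(W)-\hat Q_t^\pi=L_t(J(W+\hat W),J\Delta)$. By Lemma \ref{struct}(i) and (ii), the error on a block $I\in\pi$ is therefore at most $C\Gamma^2\{\rho^{20}+(n_I/T)^{3/2}\}$. Put $\varepsilon=\rho^{11.9}$. If $j_0$ is large, then on $\Omega_j$ and within the relevant blocks,
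\begin{equation}\label{approx}
|\hat Q^\pi_t-Q_t(W)|\le\varepsilon/2\ \text{ everywhere},\qquad
|\hat Q^\pi_t-Q_t(W)|\le\rho^{16.4}\ \text{ on fine blocks of }\pi .
\end{equation}

\medskip\noindent\emph{Step 4: Adaptive refinement.} Let $\hat Q^c$ belong to the partition into coarse blocks. \emph{Flag} a relevant coarse block if its dyadic interval contains $\kappa$ or $s$, or if $|\hat Q^c|\le\varepsilon$ at one of its endpoints. Let $\cC_j$ be the set of flagged blocks. Let $\pi_j$ arise from the coarse partition by splitting these into fine blocks. Put
\[
\cA=\{F(W)\le0\},\qquad\cA_j=\Bigl\{\min_{k\le t\le n}\hat Q^{\pi_j}_t\le0\Bigr\}.
\]
The event $\cA_j$ is invariant under $\xi\mapsto-\xi$.

Suppose $\Omega_j$ occurs. An unflagged relevant block lies in $[k,n]$. If $\hat Q^c<-\varepsilon$ at one of its endpoints, then both $\cA$ and $\cA_j$ occur, by (\ref{approx}). Otherwise $\hat Q^c>\varepsilon$ on the whole block, and $Q(W)$ and $\hat Q^{\pi_j}$ are both positive there. On flagged blocks they differ by at most $\rho^{16.4}$. Thus $\cA\triangle\cA_j$ forces $|F(W)|\le\rho^{16.4}$, and (\ref{anti}) yields
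\begin{equation}\label{undec}
P(\cA\triangle\cA_j)\le C\rho^{16.4}.
\end{equation}

Few blocks are flagged. Let $X_0$ count the coarse grid points $t\ge\kappa T/2$ with $|Q_t(W)|\le2\varepsilon$. On $\Omega_j$ we have $|\cC_j|\le4+2X_0$. Given the past at any grid point, (\ref{anti}) bounds the expected number of later such points by
\[
\sum_{l\ge1}\min\{1,C\varepsilon(l\rho^8)^{-2}\}\le C\varepsilon^{1/2}\rho^{-8}=C\rho^{-2.05}.
\]
Expand $X_0^r$, order the indices and condition successively, as in Kac's moment formula. This gives $EX_0^r\le r!\,(1+C\rho^{-2.05})^r$. Off $\Omega_j$ we use $|\cC_j|\le\rho^{-8}$. Hence
\begin{equation}\label{count}
\bigl\||\cC_j|\bigr\|_r\le C_r\rho^{-2.05}\qquad\text{for every }r .
\end{equation}

\medskip\noindent\emph{Step 5: The information revealed.} Put $\cA_{j_0-1}=\emptyset$ and $\cC_{j_0-1}=\emptyset$. Let $\cC^*$ consist of the coarse blocks of level $j$ which belong to $\cC_j$ or lie in a block of $\cC_{j-1}$. This set is a function of the coarse summaries of level $j$, and it satisfies (\ref{count}). Splitting its blocks into fine ones gives a partition $\pi^*$ that refines both $\pi_j$ and $\pi_{j-1}$.

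For every fixed partition $\pi$, the event $\{\pi^*=\pi\}$ is determined by $(Z_I)_{I\in\pi}$, and on this event so are $\cA_j$ and $\cA_{j-1}$. Distinct blocks are independent. So in $E[(\one_{\cA_j}-\one_{\cA_{j-1}})\Lambda]$ we may replace $\Lambda$ by
\[
\Lambda_j=\Bigl(\sum_{I\in\pi^*}\ell_I\Bigr)^2+\sum_{I\in\pi^*}(\ell_I'-\ell_I^2)\quad\text{in case (a)},\qquad
\Lambda_j=\sum_{I\in\pi^*}\ell_I\quad\text{in case (b)}.
\]
We show that
\begin{equation}\label{info}
\|\Lambda_j\|_{100}\le C\rho^{-16.1}/T .
\end{equation}

By (\ref{score}), the variables $\ell_I'$ and $\ell_I^2$ in case (a), and $\ell_I$ in case (b), are of order $1/n_I$ in every $L^r$. The $\rho^{-8}$ coarse blocks therefore contribute at most $C\rho^{-16}/T$ to the norm of their absolute sum. There are $\rho^{-3}|\cC^*|$ fine blocks in $\pi^*$, and we bound each term by the maximum over all fine blocks. Since moments of any order are available, taking a maximum over at most $\rho^{-11}$ variables costs a factor of at most $C\rho^{-0.01}$ in any fixed norm. So the fine blocks contribute at most $C\rho^{-3-2.05-11-0.01}/T=C\rho^{-16.06}/T$.

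It remains to treat the square in case (a). Write
\[
\sum_{I\in\pi^*}\ell_I=\sum_{I\text{ coarse}}\ell_I+\sum_{I\in\cC^*}d_I,\qquad d_I=\sum_{I'\subset I,\ I'\text{ fine}}\ell_{I'}-\ell_I .
\]
Sums of $\ell_I$ over fixed disjoint blocks have independent centered terms. By the Marcinkiewicz--Zygmund inequality, the first sum has squared $L^{200}$ norm at most $C\rho^{-16}/T$, and $\|d_I\|_r^2\le C_r\rho^{-14}/T$. Given all coarse summaries, $\cC^*$ is fixed and the $d_I$ are independent. They are also centered, by the tower property. The same inequality, applied conditionally, gives
\[
\Bigl\|\sum_{I\in\cC^*}d_I\Bigr\|_{200}^2\le C\,\bigl\||\cC^*|\max_Id_I^2\bigr\|_{100}\le C\rho^{-16.06}/T .
\]
This proves (\ref{info}).

\medskip\noindent\emph{Step 6: Summation.} By H\"older's inequality, (\ref{undec}) and (\ref{info}),
\begin{equation}\label{level}
\bigl|E[(\one_{\cA_j}-\one_{\cA_{j-1}})\Lambda]\bigr|\le C\rho^{0.99\cdot16.4-16.1}/T\le C\,2^{-j/10}/T .
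\end{equation}
Sum over $j$ and apply (\ref{interp}) to $\cA_{j_T}$. This gives $|P_1(\cA_{j_T})-P_0(\cA_{j_T})|\le C/T$. Finally, $P_\lambda(\cA\triangle\cA_{j_T})\le CT^{-1.025}$ by (\ref{undec}).\qed

\subsection{Serial correlation and general innovations}

\noindent Put $\phi_j=\sum_{l>j}\psi_l$, so that $\sum_j|\phi_j|<\infty$. Up to an additive constant, $\epsilon_t=S_t-\sum_j\phi_j\xi_{t-j}$ (Phillips and Solo, 1992). We need a slightly wider class of paths. Let $T=dN$ with $d\in\{1,6\}$. A \emph{filtered walk} is a vector
\[
X_t=N^{-1/2}\Bigl(S_i-\sum_{j\ge0}\phi_{a,j}\xi_{i-j}\Bigr),\qquad t=d(i-1)+a,\quad1\le a\le d,
\]
with fixed coefficients such that $\sum_j|\phi_{a,j}|<\infty$. Its unfiltered version is $W(r)=N^{-1/2}S_{\lceil Nr\rceil}$. If the $\xi_i$ are independent and centered, with bounded moments of order $r\ge2$, then $E\|X\|^r\le C$. Adding $\sum_lz_le_l$ to the innovations changes $X$ by $H_z+O(|z|/T)$, uniformly in $t$, where $H_z$ refers to sample size $N$. By Lemma \ref{struct}, the conditional use of Lemma \ref{stab} therefore extends to filtered walks.

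\begin{lemma}\label{filter}
If the innovations are independent and centered with bounded fourth moments, then $E\sup_{r\ge\kappa/2}|\cQ_r(X)-\cQ_r(W)|\le C/T$. The same holds with $X=B$ and $W(r)=B(\lceil Tr\rceil/T)$.
\end{lemma}

\begin{proof}
By (\ref{QL}) and Lemma \ref{struct}(i), it suffices to show that $\sup_r|\int_0^r(X-W)|$ is $O(1/T)$ in $L^2$ and that $\sup_r|\int_0^r(X^2-W^2)|$ is $O(1/T)$ in $L^1$. We may restrict $r$ to the points $i/N$. Put $S_i^{(j)}=\sum_{1\le l\le i}\xi_{l-j}$. Then $\int_0^{i/N}(X-W)=-T^{-1}N^{-1/2}\sum_{a,j}\phi_{a,j}S^{(j)}_i$, and Doob's inequality gives the first claim. Next, $E\int_0^1(X-W)^2\le C/T$, and
\begin{equation}\label{parts}
\int_0^{i/N}W(X-W)=-\frac1{TN}\sum_{a,j}\phi_{a,j}\Bigl\{S_iS_i^{(j)}-\sum_{l\le i}S^{(j)}_{l-1}\xi_l\Bigr\}.
\end{equation}
The last sum is a martingale. So the maximum over $i$ of the braces is $O(N)$ in $L^2$, uniformly in $j$. This gives the second claim. In the Brownian case, the integrals of $B-W$ and of $B^2-W^2+1/(2T)$ over successive cells are martingale differences with variances $O(T^{-3})$, and Doob's inequality applies again.
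\end{proof}

Let $V(x)=J(x^2)(T)-Jx(T)^2$ and $F_\varepsilon=F+\varepsilon(1+V)$. Choose $\varepsilon_0>0$ so small that the concavity in Lemma \ref{conc}, for $a=0$ and $b=\fl{\kappa T/2}$, persists for $Q_t+\varepsilon V$ when $|\varepsilon|\le\varepsilon_0$.

\begin{lemma}\label{replace}
Let $X$ be a filtered walk whose innovations are as in {\rm(E)}. Let $X'$ arise by replacing $\xi_1,\dots,\xi_N$ with i.i.d.\ regular variables $\xi_i'$ having the same first twelve moments. Uniformly in $s$ and $|\varepsilon|\le\varepsilon_0$,
\[
P(F_\varepsilon(X)\le0)-P(F_\varepsilon(X')\le0)=o(1/T).
\]
\end{lemma}

\begin{proof}
Put $\delta=1/(T\log T)$ and $\beta=T\log^2T$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $q_t=Q_t(x)+\varepsilon(1+V(x))$ define
\[
f(x)=\chi\Bigl(-\frac1{\delta\beta}\log\sum_{t=k}^ne^{-\beta q_t}\Bigr).
\]
Then $\one\{F_\varepsilon\le0\}\le f\le\one\{F_\varepsilon\le2\delta\}$. Adding $2\delta$ to all $q_t$ gives a corresponding minorant. By Lemma \ref{stab}, $P(|F_\varepsilon(X')|\le2\delta)=o(1/T)$. So it suffices to show that $Ef(X)-Ef(X')=o(1/T)$; the minorant is treated identically. The partial derivatives of order $m$ of $f$ with respect to $(q_t)$ have absolute sum at most $C_m\beta^m$.

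Let $\mathbf k_i=\partial X/\partial\xi_i$. It equals $N^{-1/2}\one\{t>d(i-1)\}$ plus a vector with absolute sum at most $CT^{-1/2}$. Put $n_0=\lceil T^{1/3}\rceil$ and
\[
\mathbf b_i=\mathbf k_i-n_0^{-1}\sum_{l=i-n_0}^{i-1}\mathbf k_l\quad(i>n_0),\qquad
\mathbf b_i=\mathbf k_i-N^{-1/2}\one\quad(i\le n_0).
\]
Then $\|\mathbf b_i\|\le CT^{-1/2}$ and $J|\mathbf b_i|(T)\le CT^{-7/6}$. By Lemma \ref{struct}(i), the first two derivatives of $q_t$ in direction $\mathbf b_i$ are bounded by $C\|x\|T^{-7/6}$ and $CT^{-5/3}$. With $\varrho=T^{-1/6}\log^2T$, the chain rule gives
\[
|\partial_{\mathbf b_i}^mf(x)|\le C_m\varrho^m(1+\|x\|)^m .
\]

Let $\Phi_i(y)$ be the mean of $f$ for the innovations $\xi_1',\dots,\xi_{i-1}',y,\xi_{i+1},\dots,\xi_N$. For $i\le n_0$ we have $\partial_{\mathbf k_i}f=\partial_{\mathbf b_i}f$, since $f$ is unchanged by adding constants. For $i>n_0$ we have
\[
\partial_{\mathbf k_i}=\partial_{\mathbf b_i}+(\sigma\sqrt{n_0})^{-1}\partial_{\bar g},\qquad\bar g=n_0^{-1/2}\sum_{l=i-n_0}^{i-1}g_l ,
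\]
where $g_l$ is the normal component of $\xi_l'$. Integration by parts turns powers of $\partial_{\bar g}$ into Hermite polynomials of $\bar g$. In either case H\"older's inequality yields $|\Phi_i^{(m)}(y)|\le C\varrho^m$ for $m\le13$ and $|y|\le\sqrt T$. So $\Phi_i$ differs from its Taylor polynomial of degree twelve at $0$ by at most $C(\varrho|y|)^{13}$. For $|y|>\sqrt T$ this bound also holds, because $0\le\Phi_i\le1$ and $\varrho|y|\ge1$. As twelve moments agree,
\[
|Ef(X)-Ef(X')|\le\sum_i|E\Phi_i(\xi_i)-E\Phi_i(\xi_i')|\le CT\varrho^{13}=o(1/T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent First let $X$ be a filtered walk whose innovations are as in (E) and have at least seven support points. By Lemma \ref{match} there are regular laws $\nu$ and $\nu^*$ of the same type which match twelve moments of $\xi_1$ and of $N(0,1)$, respectively. We make five substitutions, each of which changes the probability of a signal by $O(1/T)$.
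\begin{enumerate}
\item Replace the innovation law by $\nu$ (Lemma \ref{replace}).
\item Replace the filtered walk by $W$, and the chart by the one for sample size $N$. This uses Lemmas \ref{struct}(iii), \ref{filter} and \ref{stab}, with families indexed by $r\in[\kappa,s]$.
\item Replace $\nu$ by $\nu^*$ (Theorem \ref{core}).
\item Replace $\nu^*$ by $N(0,1)$ (Lemma \ref{replace} with $d=1$ and no filter).
\item Replace the normal walk by $B$, and $Q$ by $\cQ$ (Lemmas \ref{struct}(iii), \ref{filter} and \ref{stab}).
\end{enumerate}
Hence, uniformly in $s$,
\begin{equation}\label{seven}
P(F(X)\le0)=G(s)+O(1/T).
\end{equation}
With $d=1$ this is the upper bound for laws with at least seven support points.

Otherwise $\xi_1$ is bounded. We may assume that $6$ divides $T$. Indeed, we can append up to five observations while keeping $h$, $k$ and $n$, and Lemma \ref{struct}(iii) absorbs the resulting shifts. Put $\bar\xi_i=6^{-1/2}\sum_{a=1}^6\xi_{6(i-1)+a}$ for $i\in\mathbb Z$. These variables take at least seven values. Let $X_t=T^{-1/2}(S_t-\sum_j\phi_j\xi_{t-j})$ and $\bar X=E(X\mid\bar\xi)$. By exchangeability $E(\xi_t\mid\bar\xi)=6^{-1/2}\bar\xi_{\lceil t/6\rceil}$. So $\bar X$ is a filtered walk with $d=6$, and (\ref{seven}) holds for it.

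Let $\Delta=X-\bar X$. Then $\sqrt T\Delta_t=\sum_{j\ge0}\Delta_{t,j}$, where $\Delta_{t,j}$ depends only on the six innovations forming $\bar\xi_{\lceil t/6\rceil-j}$, is centered given $\bar\xi$, and is bounded by constants that are summable in $j$. The groups of six are conditionally independent. Apply Doob's inequality conditionally, for each $j$ and each residue class of $t$. For any $\bar\xi$-measurable $x$ this gives
\[
E\bigl(\|J(x\Delta)\|^2\mid\bar\xi\bigr)\le CT^{-2}J(x^2)(T).
\]
Take $x=\one$ and $x=\bar X-J\bar X(T)$. For the latter choice, $Q_t(X)-Q_t(\bar X)=2Q_t(x,\Delta)+Q_t(\Delta)$, where $|Q_t(\Delta)|\le C/T$ and $\|Jx\|^2\le J(x^2)(T)=V(\bar X)$. By (\ref{QL}), the conditional $L^2$ norm of $F(X)-F(\bar X)$ is at most $C(1+V(\bar X))/T$. Chebyshev's inequality yields
\[
|P(F(X)\le0)-P(F(\bar X)\le0)|\le C\sum_{l\ge0}4^{-l}P\bigl(|F(\bar X)|\le2^l(1+V(\bar X))/T\bigr).
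\]
For $0<\varepsilon\le\varepsilon_0/2$, Lemmas \ref{replace} and \ref{stab} show that
\[
P\bigl(|F(\bar X)|\le\varepsilon(1+V(\bar X))\bigr)\le P(F_{-\varepsilon}(\bar X)\le0)-P(F_{2\varepsilon}(\bar X)\le0)\le C(\varepsilon+1/T).
\]
For larger $\varepsilon$ the bound $C\varepsilon$ is trivial. So the series is $O(1/T)$, which completes the proof of the upper bound.

For the lower bound, note that $G$ is Lipschitz on $[\kappa,1]$, by Lemmas \ref{struct}(iii), \ref{stab} and \ref{conc}. If $G(\kappa)<1$, then $\cQ_\kappa(B)>0$ with positive probability. Given $B$ on $[0,\kappa]$, Lemma \ref{conc} for the interval $(\kappa,1)$ shows that $\cQ_1(B)<0$ with positive probability. So $G(1)>G(\kappa)$. The function $s\mapsto P(R_T\le Ts)$ is constant on each of at most $T+1$ intervals covering $[\kappa,1]$. On one of them $G$ increases by at least $\{G(1)-G(\kappa)\}/(T+1)$, and the claim follows.\qed

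\subsection{Proof of Corollary \ref{design}}

\noindent The first claim is the case $s=1$. For the second, use
\[
E(R_T;R_T\le T)=T\Bigl\{P(R_T\le T)-\int_0^1P(R_T\le Ts)\,ds\Bigr\}
\]
and the analogous formula for $\cR$. For $s<\kappa$ the two integrands differ only on an interval of length at most $1/T$.\qed

\refstepcounter{section}
\section*{APPENDIX B: PROOFS OF RESULTS FROM SECTION 4}

\noindent Now $s$ is fixed and $d=1$. Choose $\nu$ and $\nu^*$ as in the proof of Theorem \ref{main}. By Lemma \ref{replace} we may assume, with error $o(1/T)$, that $\xi_1,\dots,\xi_T$ have law $\nu$ under $P$ and law $\nu^*$ under $P^*$. Theorem \ref{edge} is then the sum of the following two statements.

\begin{lemma}
There are $a_1,a_2$, depending only on $s$ and the design, such that
\[
T\{P(F(W)\le0)-P^*(F(W)\le0)\}\to a_1\gamma_3^2+a_2\gamma_4 .
\]
\end{lemma}

\begin{proof}
We follow path (b) from $\nu^*$ to the symmetrization of $\nu$, and then path (a) to $\nu$. Taking $\varphi(x)=x^m$ in (\ref{tau}) shows that $E\tau(w_1)$ equals $\gamma_4/24$ on the first path and $\gamma_3/6$ on the second, for every $\lambda$. Let $\bar\tau=\gamma_4/24$ in case (b) and $\bar\tau=(\gamma_3/6)^2$ in case (a). We show that for fixed $j$ and $\lambda$,
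\begin{equation}\label{lim}
T\,E_\lambda[\one_{\cA_j}\Lambda]\to\bar\tau\alpha_j ,
\end{equation}
where $\alpha_j$ depends on the case but not on the laws or on $\lambda$. Applying (\ref{level}) to any path with $\bar\tau\ne0$ then shows that $\alpha_j$ converges as $j\to\infty$. The lemma follows from (\ref{interp}), (\ref{undec}) and (\ref{level}) by dominated convergence.

Let $\mathbf Z$ collect the summaries of all fine blocks of level $j$. Its dimension is fixed, and it converges in law to a vector $\mathbf Z^\infty$ of Brownian functionals. For $\varphi\in C_c^\infty$, (\ref{tau}) gives in case (a)
\[
T\,E[\varphi(\mathbf Z)\Lambda]=T^{-2}\sum_{i\ne i'}E\bigl[\tau(w_i)\tau(w_{i'})\,T^3\partial_i^3\partial_{i'}^3\varphi(\mathbf Z)\bigr].
\]
The last factor is a polynomial in $\sqrt T\partial_i\mathbf Z$, $\sqrt T\partial_{i'}\mathbf Z$, the second derivatives of $\mathbf Z$ multiplied by $T$, and derivatives of $\varphi$ at $\mathbf Z$. It is bounded by $C(1+\|W\|)^6$. Let $i/T$ and $i'/T$ tend to points that are not block boundaries. By Donsker's theorem this factor then converges in law to a functional of $B$. It is asymptotically independent of $(w_i,w_{i'})$, which affect $W$ by $O(T^{-1/2})$ only. Hence $T\,E[\varphi(\mathbf Z)\Lambda]\to\bar\tau\alpha(\varphi)$, where $\alpha(\varphi)$ is a double integral of Brownian expectations. Case (b) is the same, with $T^{-1}\sum_iE[\tau(w_i)T^2\partial_i^4\varphi(\mathbf Z)]$.

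The event $\cA_j$ is determined by the signs of finitely many polynomials in $\mathbf Z$. These are the values of $\hat Q^c\pm\varepsilon$ at grid points, and the values of $\hat Q^\pi$ at grid points and at $k$ and $n$, for the finitely many possible $\pi$. Their coefficients converge as $T\to\infty$, and the rule combining the signs is eventually independent of $T$. Each limit polynomial is a nonzero multiple of the fourth summary of the first fine block plus a function of the other coordinates. Given these, that summary has an atomless limit law. So no limit polynomial vanishes at $\mathbf Z^\infty$, almost surely. Hence there is an indicator function $\varphi_\infty$, not depending on the laws, such that
\[
\|\one_{\cA_j}-\varphi(\mathbf Z)\|_2\to\|(\varphi_\infty-\varphi)(\mathbf Z^\infty)\|_2\qquad\text{for all }\varphi\in C_c^\infty .
\]
By (\ref{score}), $\|T\,E(\Lambda\mid\mathbf Z)\|_2\le C_j$. Take $\varphi_l\in C_c^\infty$ converging to $\varphi_\infty$ in $L^2$ of the law of $\mathbf Z^\infty$. By the Cauchy--Schwarz inequality, the left side of (\ref{lim}) converges to $\lim_l\bar\tau\alpha(\varphi_l)$. A path with $\bar\tau\ne0$ shows that $\alpha_j=\lim_l\alpha(\varphi_l)$ exists. This proves (\ref{lim}).
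\end{proof}

\begin{lemma}
The derivative $a_3$ in {\rm(\ref{a3})} exists, it is positive if $G(s)<1$, and
\[
T\{P(F(X)\le0)-P(F(W)\le0)\}\to a_3\omega .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The perturbation.} Put $\bar\phi=\sum_j\phi_j$. Since $1-\phi_j=\sum_{l\le j}\psi_l$,
\[
\sum_j\phi_j^2-\bar\phi=-\sum_{l<l'}(l'-l)\psi_l\psi_{l'}=\omega .
\]
For fixed $j$ we can replace $S^{(j)}$ by $S$ in the proof of Lemma \ref{filter}, with negligible error, and the bounds given there dominate the sums over $j$. The braces in (\ref{parts}) then become $(S_i^2+\sum_{l\le i}\xi_l^2)/2$. Together with the law of large numbers for the products $\xi_{l-j}\xi_{l-j'}$, this shows that, uniformly in $t$,
\[
T\,J(X-W)(t)+\bar\phi W_t\to0\ \text{ in }L^2,\qquad
T\,J(X^2-W^2)(t)+\bar\phi W_t^2-\omega t/T\to0\ \text{ in }L^1 .
\]
Also $\|J(X-W)\|\to0$ in $L^2$. By (\ref{QL}), $E\max_{k\le t\le n}|T\{Q_t(X)-Q_t(W)\}-\Xi_t^T(W)|\to0$, where
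\[
\Xi^T_t(x)=-c\,\omega\,t/T+\bar\phi\,\{c\,x_t^2-2L_t(Jx,x)\}.
\]
By Lemma \ref{stab} we may replace $Q_t(X)$ by $Q_t(W)+\Xi^T_t(W)/T$, with error $o(1/T)$. In Steps 2 and 3 we treat $\omega$ and $\bar\phi$ as arbitrary real numbers.

\medskip\noindent\emph{Step 2: Differentiation.} Write $W=W^\perp+\sigma H_z$, with $z\in\R^2$ as in Appendix A. Then $W^\perp$ converges in law to a continuous process $B^\perp$. With the continuous analogue of $H_z$ and an independent $z$, the process $B^\perp+\sigma H_z$ is a standard Brownian motion. By Skorohod's representation we may assume that $\|W^\perp-B^\perp\|\to0$ almost surely. As polynomials in $z$, $Q_{\fl{Tr}}(W)$ and $\Xi^T_{\fl{Tr}}(W)$ then converge, uniformly in $r\in[\kappa,s]$, to limits $q_r$ and $\Xi_r$ that are continuous in $r$. Let $f=\min_rq_r$, with maximizer $z^*$.

We have $f(z^*)\ne0$ almost surely. Indeed, by Lemma \ref{conc} the maximum is a strictly concave function of a third normal coordinate $z_3$. If $f(z^*)<0$, then for large $T$ both charts signal for all $z$.

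Suppose $f(z^*)>0$. For each unit vector $\vartheta$, the equation $q_r(z^*+\varrho\vartheta)=0$ has a unique positive root $\varrho_r(\vartheta)$. It is simple, and hence a smooth function of the coefficients of $q_r$. The set $\{f>0\}$ is star-shaped about $z^*$, with radial function $\varrho(\vartheta)=\min_r\varrho_r(\vartheta)$. The same description holds for large $T$. Adding $\Xi^T/T$ moves each root by $T^{-1}\{\Xi_r/|\partial_\vartheta q_r|+o(1)\}$, uniformly in $r$ and $\vartheta$, where the ratio is evaluated at $z^*+\varrho_r\vartheta$.

Step 3 shows that almost surely, for almost every $\vartheta$, the minimum of $\varrho_r(\vartheta)$ is attained at a unique $r^*$. Then the minimal root moves by $T^{-1}\{\Xi_{r^*}/|\partial_\vartheta q_{r^*}|+o(1)\}$. Integrating in polar coordinates, we find that $T$ times the change in the conditional probability of a signal tends to
\begin{equation}\label{deriv}
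-\one\{f(z^*)>0\}\int\frac{e^{-|z|^2/2}}{2\pi}\,\frac{\Xi_{r^*}(z)}{|\partial_\vartheta q_{r^*}(z)|}\,\varrho(\vartheta)\,d\vartheta,\qquad z=z^*+\varrho(\vartheta)\vartheta .
\end{equation}
By Lemma \ref{stab} these scaled changes are at most $C(1+\|W^\perp\|^2)$ in modulus, so they are uniformly integrable. Since (\ref{deriv}) is linear in $\Xi$, the unconditional limit has the form $a_3\omega+a_4\bar\phi$, with $a_3$ and $a_4$ not depending on the filter.

The same argument, applied to $q_r-c\varepsilon r$ as $\varepsilon\to0$, identifies $a_3$ with the derivative (\ref{a3}). It is positive when $P(f(z^*)>0)>0$, and this holds if $G(s)<1$. To find $a_4$, take the pure delay $u_t=\xi_{t-1}$. It has $\bar\phi=1$ and $\omega=0$, and $F(X)$ has the same law as $F(W)$. Hence $a_4=0$.

\medskip\noindent\emph{Step 3: Uniqueness of $r^*$.} Suppose that uniqueness fails on a set of $(B^\perp,\vartheta)$ of positive measure. Then there are rationals $a<b$ such that, on a set of positive measure, the minimum is attained both in $[\kappa,a]$ and in $[b,s]$. The locally Lipschitz functions $f_1=\min_{[\kappa,a]}q_r$ and $f_2=\min_{[b,s]}q_r$ then both vanish at $z^*+\varrho(\vartheta)\vartheta$. Polar coordinates and Fatou's lemma give
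\[
\liminf_{\delta\to0}\delta^{-1}P(|f_1|\le\delta,\ |f_2|\le\delta)>0 .
\]
On the other hand, $f_1$ is determined by $B$ on $[0,a]$, and $P(|f_1|\le\delta)\le C\delta$. Given this part of the path, Lemmas \ref{stab} and \ref{conc} for the interval $(a,b)$ bound the probability of $|f_2|\le\delta$ by $C_{a,b}\delta$. So the joint probability is $O(\delta^2)$, a contradiction.
\end{proof}

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Albers, W., Bickel, P. J., and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\item Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84.
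\item Bentkus, V. and G\"otze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. \emph{Ann. Probab.} 24.
\item Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.} 27.
\item Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. \emph{J. Econometrics} 108.
\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\item Coutin, L. and Decreusefond, L. (2014). Higher order expansions via Stein method. arXiv:1405.0235.
\item Denisov, D., Tarasov, A., and Wachtel, V. (2024). Asymptotic expansions for normal deviations of random walks conditioned to stay positive. arXiv:2412.09145.
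\item Denisov, D. and Wachtel, V. (2015). Exit times for integrated random walks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51.
\item Haji-Ali, A.-L., Spence, J., and Teckentrup, A. L. (2022). Adaptive multilevel Monte Carlo for probabilities. \emph{SIAM J. Numer. Anal.} 60.
\item Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. \emph{Econometrica} 72.
\item Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. \emph{Bernoulli} 19.
\item Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\item Kwiatkowski, D., Phillips, P. C. B., Schmidt, P., and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. \emph{J. Econometrics} 54.
\item Nagaev, S. V. (1970). On the speed of convergence in a boundary problem. I, II. \emph{Theory Probab. Appl.} 15.
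\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Park, J. Y. (2003). Bootstrap unit root tests. \emph{Econometrica} 71.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20.
\item Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.
\item Steland, A. (2007). Monitoring procedures to detect unit roots and stationarity. \emph{Econometric Theory} 23.
\item Steland, A. (2008). Sequentially updated residuals and detection of stationary errors in polynomial regression models. \emph{Sequential Anal.} 27; arXiv:1001.1845.
\item Sun, Y., Phillips, P. C. B., and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity--autocorrelation robust testing. \emph{Econometrica} 76.
\end{list}

\end{document}
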